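# Spurious change points in multivariable nonparametric models under a unit root

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density CUSUM statistics are justified for mixing time series, yet they are also applied to price levels. We determine what they return for a standardized $p$-dimensional integrated series of length $T$ with no change, as the bandwidth $h$ tends to zero. A change is declared with probability tending to one, and its location follows the recurrence dichotomy of Brownian motion. For $p\le2$, the estimated break fraction has a universal limiting distribution on $(0,1)$. For $p\ge3$, the estimator lies at distance of order $Th^2$ from an end of the sample. For $p=2$, the limit gives mass $\epsilon^{\theta+o(1)}$ to $(0,\epsilon]$, where $\theta=0.9311\ldots$ comes from the sharp Gagliardo–Nirenberg inequality. Because $\theta<1$, seeded search changes its behavior one dimension earlier. In the plane it selects an interval of length $Th^{2+o_p(1)}$, and its squared statistic is asymptotically $1/\theta$ times the full-sample one.

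## 1 Introduction

We ask where a nonparametric change point estimator places its change when the data are a random walk and nothing changes. The model to keep in mind is
$$X_t=X_{t-1}+\varepsilon_t\in\mathbb R^p,\qquad t=1,\dots,T,\tag{1}$$
with centered, stationary and weakly dependent increments.

The question comes from Madrid Padilla, Xu, Wang, Madrid Padilla and Yu (2023), cited below as MXWMY. Their procedure, MNSBS, maximizes the $L_2$-norm of a CUSUM of kernel density estimators over seeded intervals. Their theory concerns $\alpha$-mixing data. Their application concerns the standardized closing levels of three stock indices, where they find six change points and two other methods find nearby dates. The usual benchmark for such series is (1), which lies outside their assumptions. To interpret such findings, one needs to know what the benchmark produces.

For changes in mean this is the spurious break problem. Nunes, Kuan and Newbold (1995) observed, and Bai (1998) proved, that least squares places a nonexistent break in the interior of the sample when the errors have a unit root. Kuan and Hsu (1998) considered fractional integration. Kernel methods have been analyzed for independent data (e.g. Arlot et al., 2019; Madrid Padilla et al., 2022) and for weakly dependent data (e.g. MXWMY; Ghoshal and Shao, 2026). We know of no corresponding result for integrated data.

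The least squares answer does not carry over. With a small bandwidth, the statistic counts near self-intersections of the observed path, so the dimension becomes decisive.

Section 2 gives the assumptions and Section 3 the estimators. Section 4 states and discusses the results, and Section 5 concludes. All proofs are in the appendices.

### 1.1 Notation

For a function $v$ on $\mathbb R^p$, let $v_h(x)=h^{-p}v(x/h)$ and $\hat v(\xi)=\int e^{-i\xi\cdot x}v(x)\,dx$. The standard normal density is $\varphi$. For a random variable $Q$, let $\|Q\|_q=(\mathbb E|Q|^q)^{1/q}$ and $\bar Q=Q-\mathbb EQ$. We write $Q_T\asymp_p b_T$ if $Q_T/b_T$ and $b_T/Q_T$ are both $O_p(1)$. Positive constants $c,C$ may change from line to line. Throughout, $p$ is fixed and
$$H=\log(h^{-2}).$$

## 2 Model setup

We use (1) only through a Brownian approximation that is finer than the bandwidth.

**Assumption 1.**

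**a.** The bandwidth $h$ and the trimming parameter $\rho$ satisfy $h\to0$, $Th^2/\log^3T\to\infty$ and $1\le\rho=o(Th^2)$.

**b.** There are an invertible matrix $\Sigma$ and, for each $T$, a standard $p$-dimensional Brownian motion $B$ on a possibly enlarged probability space, such that
$$\max_{t\le T}|T^{-1/2}X_t-\Sigma B_{t/T}|=o_p(h/H).$$

MXWMY take $h\asymp T^{-1/(2r+p)}$ and $\rho=h^{-p}\log T$, where $r$ is a smoothness parameter. These choices satisfy part a whenever $r>1$.

For centered i.i.d. increments with four moments and invertible covariance, the partial sums can be coupled to a Brownian motion with error $O(T^{1/4})$ almost surely (Einmahl, 1989). Part b then holds if $2r+p>4$. Thus the value $r=2$, used in the localization experiments of MXWMY, is covered in every dimension. For couplings with dependent increments, see Karmakar and Wu (2020).

### 2.1 Summary of the results

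- Theorem 1 locates the spurious change point in every dimension. For $p\le2$, its limiting distribution does not depend on the kernel, the bandwidth or the law of the increments.
- Theorem 2 describes the limiting distributions near the ends of the sample, with the exact exponent for $p=2$.
- Theorem 3 treats seeded search. It selects a macroscopic interval only for $p=1$. For $p=2$, we find the exponent of the selected length and the exact constant of the statistic.

## 3 Kernel CUSUM estimators and seeded intervals

As in the application of MXWMY, the data are standardized. Let $S_T$ be the diagonal matrix of sample standard deviations and $Y_t=S_T^{-1}X_t$. Centering has no effect on what follows.

**Definition 1 (CUSUM statistics; MXWMY).** For a kernel $\mathcal K$, let $F_i=\mathcal K_h(\cdot-Y_i)$. For integers $s<t<e$, let
$$\widetilde F^{(s,e]}_t=\sqrt{\frac{(t-s)(e-t)}{e-s}}\Big(\frac1{t-s}\sum_{i=s+1}^tF_i-\frac1{e-t}\sum_{i=t+1}^eF_i\Big),$$
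$$V_{(s,e]}=\max_{s+\rho\le t\le e-\rho}\|\widetilde F^{(s,e]}_t\|_{L_2}^2.$$
An empty maximum is zero. The full-sample estimator $\widehat\eta$ is any $t$ attaining $V_{(0,T]}$.

**Definition 2 (Seeded intervals; Kovács et al., 2023).** The seeded intervals of level $k$ are $(\lfloor(i-1)T2^{-k}\rfloor,\lceil(i+1)T2^{-k}\rceil]$, for $1\le i<2^k$. We use the levels $1\le k\le\mathfrak K$, where $\mathfrak K\ge\log_2T$. Let $\mathcal I^*$ be any seeded interval maximizing $V_{\mathcal I}$.

MNSBS splits at the maximizing time in $\mathcal I^*$ if $V_{\mathcal I^*}>\tau^2$, where $\tau^2\asymp h^{-p}\log T$. It then repeats the search on both sides, using the seeded intervals contained there. Let $\widehat K$ be the total number of splits.

## 4 Spurious detection and limiting distributions

**Assumption 2 (The kernel function).** $\mathcal K$ is a square integrable probability density. The function $W(x)=\int\mathcal K(y)\mathcal K(y-x)\,dy$ is Lipschitz, and $W(x)+|\nabla W(x)|\le Ce^{-c|x|^2}$ almost everywhere.

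The Gaussian, Epanechnikov and uniform kernels all qualify.

### 4.1 Location of the spurious change point

For $p=1$, let $L_{s,e}(x)$ be the jointly continuous local time of $B$ at $x$ during $[s,e]$. Define
$$Z_1(t)=\frac{\|L_{0,t}-tL_{0,1}\|_{L_2}^2}{2t(1-t)},\qquad0<t<1.$$
For $p=2$, let $\gamma(s,e)$ be the renormalized self-intersection local time (Varadhan, 1969; Le Gall, 1985). It is the continuous version of the mean square limit, as $\epsilon\to0$, of $\iint_{s<u<u'<e}\varphi_\epsilon(B_{u'}-B_u)\,du\,du'$ minus its expectation. Define
$$Z_2(t)=\frac{\gamma(0,t)}t+\frac{\gamma(t,1)}{1-t}-\gamma(0,1)+\frac{\log\{t(1-t)\}}{2\pi},\qquad0<t<1.$$

**Theorem 1.** Suppose that Assumptions 1 and 2 hold.

**a. (Recurrent regime)** For $p\in\{1,2\}$, the process $Z_p$ almost surely has a unique maximizer $\zeta_p\in(0,1)$, and $\widehat\eta/T-\zeta_p\to0$ in probability.

**b. (Transient regime)** For $p\ge3$, we have $\min\{\widehat\eta,T-\widehat\eta\}\asymp_pTh^2$.

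**c. (False detection)** $V_{(0,T]}\asymp_pT$ for $p=1$, $V_{(0,T]}\asymp_pTH$ for $p=2$, and $V_{(0,T]}\asymp_pTh^{2-p}$ for $p\ge3$. In every dimension, $V_{(0,T]}/\tau^2\to\infty$ and $\widehat K\to\infty$ in probability.

### 4.2 The boundary exponent and seeded search

Define
$$\lambda_*=\inf_f\frac{\|\nabla f\|_{L_2}^2\|f\|_{L_2}^2}{\|f\|_{L_4}^4},\qquad\theta=\frac{\lambda_*}{2\pi},$$
where $f$ ranges over nonzero functions on $\mathbb R^2$ with $f,\nabla f\in L_2$. A Gaussian $f$ gives the ratio $2\pi$. It does not solve the Euler–Lagrange equation $-\Delta f+c_1f=c_2f^3$, so $\theta<1$. Numerically, $\lambda_*=\pi\times1.86225\ldots$ (Weinstein, 1983), so $\theta=0.9311\ldots$.

**Theorem 2.** The law of $\zeta_p$ is symmetric about $1/2$. As $\epsilon\to0$:

**a.** $\mathbb P(\zeta_1\le\epsilon)=O(\epsilon^q)$ for every $q>0$.

**b.** $\mathbb P(\zeta_2\le\epsilon)=\epsilon^{\theta+o(1)}$.

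In the plane, then, an end segment of relative length at most $\epsilon$ wins with probability about $\epsilon^\theta$. Seeded search tries about $1/\epsilon$ segments of that length. Since $\theta<1$, this suggests that short intervals take over, and the next result confirms it.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold.

**a.** For $p=1$, $|\mathcal I^*|\asymp_pT$.

**b.** For $p=2$,
$$|\mathcal I^*|=Th^{2+o_p(1)}\qquad\text{and}\qquad\frac{V_{\mathcal I^*}}{V_{(0,T]}}\xrightarrow{P}\frac1\theta=1.07\ldots.$$

**c.** For $p\ge3$, $|\mathcal I^*|=o_p(T)$ and $V_{\mathcal I^*}/V_{(0,T]}\to\infty$ in probability.

### 4.3 Discussion

**Tuning parameters.** Theorem 1a is a convergence in probability to a functional of the path. For $p\le2$, any two admissible choices of kernel and bandwidth therefore give the same spurious date up to $o_p(T)$. Stability under retuning does not distinguish a real change from a random walk. For $p\ge3$, in contrast, a full-sample maximum well inside the sample is asymptotic evidence against Assumption 1.

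**Related work.** For changes in mean, the limiting criterion is $|\int_0^tB-t\int_0^1B|^2/\{t(1-t)\}$, up to a linear map of $B$. It vanishes at both ends in every dimension, which gives interior breaks as in Bai (1998). Theorem 1b shows that this conclusion fails for densities in the transient dimensions.

One-dimensional self-intersection local time appears in the specification test of Wang and Phillips (2012). Our proofs use the dyadic decomposition of Le Gall (1985) and a cutoff argument of Nelson (1966). The variance order $t\log t$ in dimension three, of which we need a lower bound, goes back to Yor (1985).

The constant $\lambda_*$ enters through two results of Bass and Chen (2004, Theorem 1.2 and Proposition 4.2). For planar Brownian motion,
$$\lim_{x\to\infty}\frac{\log\mathbb P\{\gamma(0,1)\ge x\}}x=-\lambda_*,\qquad\mathbb P\Big\{\sup_{t\le1}\gamma(0,t)>x\Big\}\le C_\lambda e^{-\lambda x},\tag{2}$$
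the latter for all $x>0$ and $\lambda<\lambda_*$.

## 5 Conclusion

On an integrated series, the kernel CUSUM finds an interior change exactly in the recurrent dimensions. The plane is critical: the full-sample estimator behaves as on the line, while seeded search behaves as in the transient case.

The results are asymptotic. The planar ones are on the logarithmic scale $H$, and we make no finite-sample claim about the stock index data. We have not analyzed the refinement step or the confidence intervals of MXWMY. Fractionally integrated series and increments with infinite variance are natural next cases.

# Appendices

From here on, sample times are divided by $T$. Lemmas 1–5 are proved in Appendix D. They use only the definitions and kernel bounds of Step 1 below.

## A Proof of Theorem 1

**Step 1: Reduction to Brownian motion.** For a bounded even function $v$ and $s<t<e$, put
$$A^v(s,e)=\iint_{s<u<u'<e}v(B_{u'}-B_u)\,du\,du',\qquad a^v(s,e)=\frac{A^v(s,e)}{e-s}.$$
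Let $I^v(s,t,e)=A^v(s,e)-A^v(s,t)-A^v(t,e)$ be the contribution of $u<t<u'$. Define
$$\begin{aligned}D^v(s,t,e)&=a^v(s,t)+a^v(t,e)-a^v(s,e)\\&=\frac{e-t}{e-s}a^v(s,t)+\frac{t-s}{e-s}a^v(t,e)-\frac{I^v(s,t,e)}{e-s}.\end{aligned}\tag{3}$$

Let $U_u=T^{-1/2}\Sigma^{-1}X_{\lceil Tu\rceil}$ and $M_T=\sqrt TS_T^{-1}\Sigma$. Assumption 1 and the Brownian modulus of continuity give
$$\delta_T:=\sup_{0<u\le1}|U_u-B_u|=o_p(h/H).$$
Hence $M_T-M(B)\to0$ in probability. Here $M(B)=S^{-1}\Sigma$, and $S$ is the diagonal matrix of standard deviations over time of the coordinates of $\Sigma B$. The functional $M(\cdot)$ is continuous at almost every path.

For an invertible matrix $M$, set $w^M(x)=|\det M|W(Mx)$. Let $a_T,I_T,D_T$ denote the functionals above with $U$ in place of $B$ and with $v=w_h^{M_T}$. Since
$$\langle F_i,F_j\rangle=|\det M_T|^{-1}w_h^{M_T}(U_{j/T}-U_{i/T}),$$
expanding the square gives
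$$\|\widetilde F_{Tt}^{(Ts,Te]}\|_{L_2}^2=2T|\det M_T|^{-1}D_T(s,t,e).\tag{4}$$

For large $\Lambda$, the matrix $M_T$ lies in $\mathcal M=\{M:\|M\|\vee\|M^{-1}\|\le\Lambda\}$ with probability arbitrarily close to one. We fix $\Lambda$ and work on this event. By Assumption 2, there is a centered isotropic Gaussian density $g$ such that, for $M,M'\in\mathcal M$ and $|y|\le2$,
$$w^M\le Cg,\qquad|w^M-w^{M'}|\le C\|M-M'\|g,\qquad|w^M(\cdot+y)-w^M|\le C|y|g.\tag{5}$$
Consequently, when $\delta_T\le h$, we have for all $s<e$
$$|a_T(s,e)-a^{w_h^{M_T}}(s,e)|\le C(\delta_T/h)\,a^{g_h}(s,e).\tag{6}$$
Let $\mathcal W=\{w^M:M\in\mathcal M\}\cup\{g\}$. Each $w\in\mathcal W$ is an even probability density, $\hat w$ is integrable, and $0\le\hat w\le1$.

**Step 2: The case $p=1$.** Put $a_0(s,e)=\|L_{s,e}\|_{L_2}^2/\{2(e-s)\}$. The occupation formula gives
$$a_0(s,e)\le\tfrac12\|L_{s,e}\|_{L_\infty},\qquad|a^{w_h}(s,e)-a_0(s,e)|\le\tfrac12\|w_h*L_{s,e}-L_{s,e}\|_{L_\infty}.\tag{7}$$
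By uniform continuity of local time, the last bound tends to zero uniformly in $s,e$ and $w\in\mathcal W$. With (6), this gives $\sup_{s<e}|a_T-a_0|=o_p(1)$.

Thus $D_T(0,t,1)=Z_1(t)+o_p(1)$ uniformly in $t$. The process $Z_1$ is continuous and tends to zero at both ends. It is not identically zero, because the support of $L_{0,t}$ varies with $t$. Lemma 5 gives uniqueness of its maximizer, and part a follows for $p=1$.

**Step 3: The case $p=2$.** Lemma 2b bounds the right side of (6) by $o_p(1)$, uniformly over the intervals $(0,t)$. By time reversal, the same holds for the intervals $(t,1)$. Lemma 2a then gives
$$D_T(0,t,1)=\frac H{2\pi}+d_{w^{M_T}}+Z_2(t)+o_p(1)\tag{8}$$
uniformly on compact subsets of $(0,1)$. Lemma 2b also gives, uniformly on $(0,1)$,
$$D_T(0,t,1)\le\frac H{2\pi}+\frac1{4\pi}\log\big(\min\{t,1-t\}\vee h^2\big)+O_p(1).$$
Comparison with $t=1/2$ shows that $\widehat\eta/T$ is tight in $(0,1)$. The process $Z_2$ is continuous, tends to $-\infty$ at both ends by Lemma 2c, and has a unique maximizer by Lemma 5. Part a follows from (8). We also obtain
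$$\max_tD_T(0,t,1)=H/(2\pi)+O_p(1).\tag{9}$$

**Step 4: The case $p\ge3$.** Consider the Brownian motions $B_x^+=h^{-1}B_{h^2x}$ and $B_x^-=h^{-1}(B_{1-h^2x}-B_1)$. With $w=w^{M_T}$, let $b^\pm(x)$ be $a^w(0,x)$ computed from $B^\pm$. Let $c_w$ be as in Lemma 4.

Scaling, (6) and Lemma 4a give, uniformly in $t$,
$$h^{p-2}D_T(0,t,1)=o_p(1)+\begin{cases}b^+(t/h^2),&t\le1/2,\\b^-((1-t)/h^2),&t>1/2.\end{cases}\tag{10}$$
Indeed, the other two terms in the first line of (3) concern intervals of length at least $1/2$. After scaling, both equal $c_w+o_p(1)$, so they cancel.

For fixed $R$, removing the increments of $B$ on $[0,Rh^2]$ changes $M(B)$ by $o_p(1)$. Hence $(M_T,B^+|_{[0,R]})$ converges in distribution to a pair with independent components. By Lemma 4b and Fubini's theorem, for every $\epsilon>0$ there are $R,\delta>0$ such that
$$\liminf_T\mathbb P\Big\{\max_{1/R\le x\le R}b^+(x)>c_w+\delta\Big\}\ge1-\epsilon.$$
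The function $b^+$ is Lipschitz with constant $C$, and $1\le\rho=o(Th^2)$. So the admissible times attain this maximum up to $o(1)$.

For large $R'$, we have $b^\pm(x)\le Cx<c_w$ on $x\le1/R'$. By Lemma 4a, with probability at least $1-\epsilon$, we also have $b^\pm(x)\le c_w+\delta/2$ on $x\ge R'$. By (10), both ranges are excluded for the maximizer, outside an event of probability at most $2\epsilon+o(1)$. This proves part b.

**Step 5: False detection.** The orders of $V_{(0,T]}$ follow from (4), together with Step 2, (9) and (10). They imply $V_{(0,T]}/\tau^2\to\infty$ in probability, since $Th^2/\log T\to\infty$.

The same lower bounds apply to each of the finitely many seeded intervals of any fixed level. If $\widehat K\le K$, some final segment contains a seeded interval of a level depending only on $K$. The algorithm stops on that segment with probability tending to zero. ∎

## B Proof of Theorem 2

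Symmetry follows from time reversal. Call an event *negligible* if its probability is $O(\epsilon^q)$ for every $q$.

**Step 1: Part a.** By (3) and (7),
$$\sup_{t\le\epsilon}Z_1(t)\le\|L_{0,\epsilon}\|_{L_\infty}+\epsilon\|L_{0,1}\|_{L_\infty}.$$
The first term has the law of $\sqrt\epsilon\|L_{0,1}\|_{L_\infty}$, and $\|L_{0,1}\|_{L_\infty}$ has all moments. So the event that this supremum exceeds $\epsilon^{1/4}$ is negligible.

Let
$$G(t)=\int_0^tB_u\,du-t\int_0^1B_u\,du=\int x\,(L_{0,t}-tL_{0,1})(x)\,dx.$$
By Cauchy–Schwarz, $G(t)^2\le Z_1(t)\sup_{u\le1}|B_u|^3$. The event $\sup_{u\le 1}|B_u|^3>\epsilon^{-1/8}$ is negligible. Outside these two events, $\zeta_1\le\epsilon$ implies $\sup_t|G(t)|\le\epsilon^{1/16}$.

For any $n$ distinct times in $(0,1)$, the values of $G$ form a nondegenerate Gaussian vector. The last event therefore has probability $O(\epsilon^{n/16})$, and $n$ is arbitrary.

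**Step 2: The upper bound in part b.** Fix $\delta\in(0,1/2)$. By (14) below, for $t\le\epsilon\le1/2$,
$$Z_2(t)\le\frac{\gamma(0,t)\vee0}t+\frac{\log t}{2\pi}+2\epsilon\sup_s|\gamma(s,1)|+C.$$
By Lemma 2c, the event that the third term exceeds one is negligible. By Lemma 3a, so is the event $2\pi Z_2(1/2)\le\delta\log\epsilon$. Outside these events, for small $\epsilon$, the inequality $\zeta_2\le\epsilon$ implies
$$2\pi\gamma(0,t)/t\ge(1-2\delta)\log(1/t)\quad\text{for some }t\le\epsilon.$$
Let $t_j=\epsilon(1-\delta)^j$. Apply scaling and (2) with $\lambda=(1-\delta)\lambda_*$. The probability that such a $t$ exists in $(t_{j+1},t_j]$ is at most $Ct_j^{\theta(1-\delta)^2(1-2\delta)}$. Summing over $j\ge0$ and letting $\delta\to0$ gives the upper bound.

**Step 3: The lower bound in part b.** Fix $\delta>0$. Put $s=\epsilon^{1+\delta}$ and $Z^\circ=Z_2+\gamma(0,1)$. For $t\ge\epsilon$, let $Z^s(t)$ be $Z^\circ(t)$ with $\gamma(0,t)$ replaced by $\gamma(s,t)$. By (14),
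$$\Delta:=\sup_{\epsilon\le t<1}|Z^\circ(t)-Z^s(t)|=\sup_{\epsilon\le t<1}\frac{|\gamma(0,s)+\bar I(0,s,t)|}t.$$
Since $I(0,s,t)$ is nonnegative and increasing in $t$, splitting into dyadic ranges gives
$$\|\Delta\|_q\le C_q\Big(\frac s\epsilon+\sum_{j\ge0}\sqrt{\frac s{2^j\epsilon}}\Big)\le C_q\epsilon^{\delta/2}.$$
Hence $\{\Delta>1\}$ is negligible. Consider the events
$$E_1=\Big\{\frac{2\pi\gamma(0,s)}s\ge(1+\delta)\log\frac1s\Big\},\qquad E_2=\Big\{\sup_{t\ge\epsilon}Z^s(t)\le R,\ \frac{\gamma(s,1)}{1-s}\ge-R\Big\}.$$
They depend on the increments before and after $s$ respectively, so they are independent. By (2), $\mathbb P(E_1)=\epsilon^{\theta(1+\delta)^2+o(1)}$. Since $\sup Z^\circ<\infty$, some fixed $R$ gives $\mathbb P(E_2)\ge1/2$ for all small $\epsilon$.

On $E_1\cap E_2\cap\{\Delta\le1\}$, for small $\epsilon$,
$$Z^\circ(s)\ge\frac\delta{2\pi}\log\frac1s-R-1>R+1\ge\sup_{t\ge\epsilon}Z^\circ(t).$$
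Thus $\mathbb P(\zeta_2\le\epsilon)\ge\epsilon^{\theta(1+\delta)^2+o(1)}$. Let $\delta\to0$. ∎

## C Proof of Theorem 3

Since $I_T\ge0$, identity (3) gives
$$D_T(s,t,e)\le\max\{a_T(s,t),a_T(t,e)\}.\tag{11}$$

**Step 1: Part a.** By (7), (11) and the uniform convergence of $a_T$, intervals of length at most $\epsilon$ satisfy
$$D_T\le\sup_{e-s\le\epsilon}\|L_{s,e}\|_{L_\infty}+o_p(1).$$
The supremum tends to zero with $\epsilon$. The full interval is seeded, and its maximum is $\max Z_1+o_p(1)$ with $\max Z_1>0$. This proves part a.

**Step 2: The upper bound for $p=2$.** For a seeded interval $J$, define $\beta_J\in[0,1]$ by $|J|\vee h^2=h^{2\beta_J}$. We claim that
$$2\pi a_T(J')\le\{1+(\theta^{-1}-1)\beta_J+o_p(1)\}H,\tag{12}$$
uniformly over seeded $J$ and subintervals $J'$ sharing an endpoint with $J$.

First consider $a^{w_h}$ for a fixed $w\in\mathcal W$, and fix $\delta>0$. If $|J'|\le h^2$, then $a^{w_h}(J')\le C$. Otherwise, round $|J'|$ up to a length of the form $|J|(1+\delta)^{-j}$. Since $A^{w_h}$ is monotone in the interval, this costs a factor $1+\delta$. It leaves $O(H)$ subintervals for each $J$.

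For each of them, (15) gives $2\pi\mathbb Ea^{w_h}(J')\le(1-\beta_J)H+C$. Lemma 3b and scaling, with $\lambda$ close to $\lambda_*=2\pi\theta$, give
$$\mathbb P\{2\pi\bar a^{w_h}(J')>(\beta_J/\theta+\delta)H\}\le Ce^{-(\beta_J+c)H}=C|J|h^{2c},$$
where $c=c(\delta)>0$. The seeded intervals with $|J|\ge h^2$ have total length $O(H)$. The union bound is therefore $O(H^2h^{2c})=o(1)$.

This proves (12) for $a^{w_h}$. In particular, $a^{g_h}=O_p(H)$ uniformly over these intervals. An arbitrarily fine finite net of $\mathcal M$, together with (5) and (6), now gives (12) for $a_T$.

**Step 3: The lower bound for $p=2$.** Fix $0<\beta<\beta'<1$. Choose $n\asymp h^{-2\beta}$ disjoint seeded intervals $(s_i,e_i]$, with lengths of order $h^{2\beta}$. Put $l=\lceil Th^{2\beta'}\rceil/T$ and $t_i=s_i+l$. These splits are admissible for large $T$.

For fixed $w\in\mathcal W$, Lemma 1a and (13) give
$$\Big\|\frac{I^{w_h}(s_i,t_i,e_i)}{e_i-s_i}\Big\|_q\le C_qh^{\beta'-\beta},\qquad\Big\|\bar a^{w_h}(s_i,t_i)-\frac{\gamma(s_i,t_i)}l\Big\|_q\le C_qh^{(1-\beta')/2}.$$
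Taking $q$ large shows that, with probability tending to one, all these variables are at most one in absolute value.

The variables $\gamma(s_i,t_i)/l$ are independent copies of $\gamma(0,1)$. By (2), their maximum is $\{\beta+o_p(1)\}H/\lambda_*$. Since $a^{w_h}\ge\bar a^{w_h}$ and $l=o(e_i-s_i)$, the second line of (3) gives
$$2\pi\max_iD^{w_h}(s_i,t_i,e_i)\ge\{\beta/\theta-o_p(1)\}H.$$
The net argument of Step 2 transfers this bound to $D_T$.

Letting $\beta\to1$ and using (11) and (12), we find that the seeded maximum of $2\pi D_T/H$ tends to $1/\theta$. With (4) and (9), this gives the limit of the ratio. Since $\theta<1$, (12) forces $\beta_J\to1$ for the selected interval. That interval is longer than $h^2$ with probability tending to one, because shorter ones have $D_T\le C$. Part b follows.

**Step 4: Part c.** For fixed $\epsilon$, there are boundedly many seeded intervals of length at least $\epsilon$. On each, $h^{p-2}\max_tD_T=O_p(1)$ by (6), (11) and Lemma 4a. It remains to show that the seeded maximum of $h^{p-2}D_T$ diverges.

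Choose $r_0>0$ such that $w^M(x)\ge c$ for all $|x|\le3r_0$ and $M\in\mathcal M$. Fix a large $R$. Choose a diverging number of seeded intervals $(s,e]$ with lengths in $[Rh^2,3Rh^2]$, such that the windows $[s,s+3Rh^2]$ are disjoint and lie in $[0,1]$.

For each, consider the event that $|B_{s+h^2x}-B_s|/h$ is less than $r_0$ for $x\le R/4$ and greater than $R$ for $R/4+1\le x\le3R$. These events are independent and have a fixed positive probability. So one of them occurs with probability tending to one.

On that interval, split at the last grid point $t\le s+Rh^2/4$. Since $\delta_T=o_p(h)$, with probability tending to one,
$$h^{p-2}a_T(s,t)\ge cR,\qquad h^{p-2}\frac{I_T(s,t,e)}{e-s}\le C+CRe^{-cR^2}\le C,$$
with constants free of $R$. By (3), $h^{p-2}D_T(s,t,e)\ge cR-C$, and $R$ is arbitrary. ∎

## D Technical results on Brownian intersections

### D.1 Moment bounds

**Lemma 1.**

**a.** Let $p=2$, $\nu\in\{0,1/2\}$ and $q\ge2$. Let $v$ be real, even and continuous, with $v$ and $\hat v$ integrable. If $|\hat v(\xi)|\le m|\xi|^\nu$, then
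$$\|I^v(s,t,e)\|_q\le C_qm\{(t-s)(e-t)\}^{1/2-\nu/4},\qquad\|\bar A^v(s,e)\|_q\le C_qm(e-s)^{1-\nu/2}.$$

**b.** Let $\phi(t)=\sqrt t$ for $p=3$ and $\phi(t)=\log t$ for $p\ge4$. Then $\|I^g(0,t,2t)\|_4\le C\phi(t)$ for $t\ge2$.

*Proof.* We may take $q$ even. Seen from time $t$, the two parts of the path are independent Brownian motions. Fourier inversion gives
$$\mathbb EI^v(s,t,e)^q=(2\pi)^{-pq}\int\prod_{j=1}^q\hat v(\xi_j)\,\Phi_{t-s}(\xi)\Phi_{e-t}(\xi)\,d\xi,$$
where $\Phi_l(\xi)=\mathbb E\prod_j\int_0^le^{i\xi_j\cdot B_u}du$. Ordering the $q$ times shows that
$$0\le\Phi_l(\xi)\le\sum_{\sigma}\prod_j\Gamma_l(\xi_{\sigma(j)}+\dots+\xi_{\sigma(q)}),\qquad\Gamma_l(z)=\int_0^le^{-u|z|^2/2}du,$$
with $\sigma$ ranging over permutations. By Cauchy–Schwarz and a change of variables, the moment is at most $C_q(\Theta_{t-s}\Theta_{e-t})^{1/2}$, where
$$\Theta_l=\int\prod_{j=1}^q|\hat v(z_j-z_{j+1})|\,\Gamma_l(z_j)^2\,dz,\qquad z_{q+1}=0.$$

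For part a, rescale using $\Gamma_l(z)=l\Gamma_1(\sqrt lz)$. Then use $\prod_j|z_j-z_{j+1}|\le\prod_j(1+|z_j|)^2$ and $\Gamma_1(z)\le C(1+|z|)^{-2}$. This gives $\Theta_l\le C_q(ml^{1-\nu/2})^q$, which is the first bound.

Repeated halving writes $A^v(s,e)$ as a sum of cross terms. Level $j\ge1$ consists of $2^{j-1}$ independent terms, with both sides of length $2^{-j}(e-s)$. The Marcinkiewicz–Zygmund inequality gives
$$\|\bar A^v(s,e)\|_q\le C_qm\sum_{j\ge1}2^{j/2}\{2^{-j}(e-s)\}^{1-\nu/2},$$
which is the second bound.

For part b, take $q=4$ and note that $\sum_j|z_j-z_{j+1}|^2\ge c\sum_j|z_j|^2$. Hence
$$\Theta_t^{1/4}\le\int e^{-c|z|^2}\Gamma_t(z)^2dz\le C\int_0^t\!\int_0^t(1+u+u')^{-p/2}du\,du'\le C\phi(t).\qquad∎$$

### D.2 The planar case

For $w\in\mathcal W$, and also for $w=\varphi$, we have $|1-\hat w(h\xi)|\le C(h|\xi|)^{1/2}$. Apply Lemma 1a to $w_h-\varphi_\epsilon$ and let $\epsilon\to0$. This gives
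$$\|\bar A^{w_h}(s,e)-\gamma(s,e)\|_q\le C_qh^{1/2}(e-s)^{3/4}.\tag{13}$$
In the same way, $I^{w_h}$ converges in every moment to the mutual intersection local time $I\ge0$, and
$$\gamma(s,e)=\gamma(s,t)+\gamma(t,e)+\bar I(s,t,e),\qquad\|I(s,t,e)\|_q\le C_q\sqrt{(t-s)(e-t)}.\tag{14}$$
Also, $\gamma(s,e)$ has the law of $(e-s)\gamma(0,1)$. Kolmogorov's criterion gives jointly continuous versions, for which the identity in (14) holds at all times simultaneously.

Finally, $\mathbb Ea^{w_h}(0,t)=m_w(t/h^2)$, where $m_w(x)=\int_0^x(1-u/x)\mathbb Ew(B_u)\,du$. The function $\mathbb Ew(B_u)$ is bounded and equals $(2\pi u)^{-1}+O(u^{-2})$. So there are bounded constants $d_w$ such that, uniformly over $\mathcal W$,
$$m_w(x)\le\frac{\log(x\vee1)}{2\pi}+C,\qquad m_w(x)=\frac{\log x}{2\pi}+d_w+o(1)\quad(x\to\infty).\tag{15}$$

**Lemma 2.** Let $p=2$ and $h\to0$.

**a.** Uniformly over $w\in\mathcal W$ and over $t$ in a compact subset of $(0,1]$,
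$$a^{w_h}(0,t)=\frac{H+\log t}{2\pi}+d_w+\frac{\gamma(0,t)}t+o_p(1).$$

**b.** Uniformly over $w\in\mathcal W$ and $t\in(0,1]$,
$$a^{w_h}(0,t)\le\frac H{2\pi}+\frac{\log(t\vee h^2)}{4\pi}+O_p(1).$$

**c.** The variable $\sup_{t\le1}|\gamma(0,t)|$ has all moments. Almost surely, $\gamma(0,t)/t+(4\pi)^{-1}\log t$ is bounded above on $(0,1]$.

*Proof.* By (5) and Lemma 1a with $\nu=0$, for all $h>0$ and $t,t'\le1$,
$$\|\bar A^{w_h^M}(0,t)-\bar A^{w_h^{M'}}(0,t')\|_q\le C_q(|t-t'|^{1/2}+\|M-M'\|).$$
The same bound in $t$ holds for $g$. Kolmogorov's chaining argument makes these fields equicontinuous in probability and bounds all moments of their suprema, uniformly in $h$. With (13) and (15), this proves part a.

By scaling, the variables $Q_j=2^j\sup_{w,\,t\le2^{-j}}|\bar A^{w_h}(0,t)|$ satisfy $\|Q_j\|_2\le C$. For any $c>0$,
$$\sum_{j\ge0}\mathbb P(Q_j>R+cj)\le C\sum_{j\ge0}(R+cj)^{-2}\to0\qquad(R\to\infty).$$
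Taking $c=(\log2)/(8\pi)$ gives $|\bar a^{w_h}(0,t)|\le(4\pi)^{-1}\log(1/t)+O_p(1)$ uniformly. With (15), this proves part b for $t\ge h^2$. For $t<h^2$, use $a^{w_h}(0,t)\le C$. The same argument applied to $\gamma$ proves part c. ∎

**Lemma 3.** Let $p=2$.

**a.** For every $\lambda>0$ and $x>0$, $\mathbb P\{Z_2(1/2)<-x\}\le C_\lambda e^{-\lambda x}$.

**b.** For $0<\lambda<\lambda_*$, $\ \sup_{w\in\mathcal W,\,h>0}\mathbb E\exp\{\lambda\bar A^{w_h}(0,1)\}<\infty$.

*Proof.* Let $v$ be as in Lemma 1a, with $0\le\hat v\le1$. Let $Q^v$ be either $A^v(0,1)$ or $D^v(0,1/2,1)$. For $k\le1$, put $v'=v*\varphi_k$.

The function $v'$ is positive definite, so $Q^{v'}\ge0$. Moreover,
$$\mathbb EQ^{v'}\le C\int_0^1(u+k^2)^{-1}du\le C_0\log(2/k).$$
Thus $\bar Q^{v'}\ge-C_0\log(2/k)$. Since $|\hat v-\hat v'|\le(k|\xi|)^{1/2}$, Lemma 1a gives $\|\bar Q^v-\bar Q^{v'}\|_q\le C_qk^{1/2}$.

For large $x$, choose $k$ with $C_0\log(2/k)=x-1$. Markov's inequality gives $\mathbb P(\bar Q^v<-x)\le C_qk^{q/2}$. Since $q$ is arbitrary, this is at most $C_\lambda e^{-\lambda x}$ for every $\lambda$, uniformly in $v$.

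Taking $v=\varphi_\epsilon$ and letting $\epsilon\to0$ proves part a. Taking $v=\varphi_\epsilon-\varphi_\epsilon*w_h$ shows that $\mathbb E\exp[\lambda\{\bar A^{w_h}(0,1)-\gamma(0,1)\}]$ is bounded uniformly in $w$ and $h$, for every $\lambda>0$. Part b follows from (2) and Hölder's inequality. ∎

### D.3 The transient case

**Lemma 4.** Let $p\ge3$ and $c_w=\int_0^\infty\mathbb Ew(B_u)\,du\in(0,\infty)$.

**a.** Almost surely, $\sup_{w\in\mathcal W}|a^w(0,t)-c_w|\to0$ as $t\to\infty$, and $\sup_{w\in\mathcal W,\,t>0}a^w(0,t)<\infty$.

**b.** For each $w\in\mathcal W$, almost surely $\limsup_{t\to\infty}\{A^w(0,t)-c_wt\}=\infty$.

*Proof.* Since $\mathbb Ew(B_u)\le C(1+u)^{-p/2}$, we have for $t\ge2$
$$0\le c_wt-\mathbb EA^w(0,t)=\int_0^\infty(u\wedge t)\mathbb Ew(B_u)\,du\le C\phi(t).\tag{16}$$
The process $A^w$ is superadditive, and Brownian increments are stationary and ergodic. Kingman's theorem and monotonicity give $a^w(0,t)\to c_w$ for each $w$. The bound (5) and the case $w=g$ make this uniform. Together with $a^w(0,t)\le Ct$, this proves part a.

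For part b, write $A_n=A^w(0,2^n)$ and $\sigma_n^2=\operatorname{Var}A_n$.

*Step 1: A lower bound on the variance.* Let $J\subset[0,2^n]$ be a dyadic interval of length $l\ge1$, and let $\chi_J$ be its Haar function, with values $\pm l^{-1/2}$. The vectors $N_J=\int\chi_J\,dB$ are independent and standard normal. Fourier inversion gives
$$-\operatorname{Cov}(A_n,|N_J|^2)=\frac1{(2\pi)^p}\iint_{0<u<u'<2^n}\Big(\int_u^{u'}\chi_J\Big)^2\int|\xi|^2\hat w(\xi)e^{-(u'-u)|\xi|^2/2}\,d\xi\,du\,du'.$$
The integrand is nonnegative. Restrict $u$ to the first eighth of $J$, $u'$ to its fourth eighth, and $\xi$ to $|\xi|\le c/\sqrt l$. The result is at least $cl^{2-p/2}$. Bessel's inequality now gives
$$\sigma_n^2\ge c\sum_J|J|^{4-p}=c\,2^n\sum_{j=0}^n2^{j(3-p)}.$$
In every dimension $p\ge3$, therefore, $\phi(2^n)=o(\sigma_n)$.

*Step 2: Bounded kurtosis.* The variable $A_{n+1}$ is the sum of two independent copies of $A_n$ and a cross term. By Lemma 1b, the cross term has $\|\cdot\|_4$-norm $o(\sigma_n)$. Hence $\sigma_{n+1}=\{\sqrt2+o(1)\}\sigma_n$, and $k_n=\mathbb E\bar A_n^4/\sigma_n^4$ satisfies
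$$k_{n+1}\le\{1+o(1)\}(k_n+3)/2.$$
So $k_n$ is bounded.

*Step 3: Conclusion.* Hölder's inequality gives $\mathbb E(\bar A_n\vee0)=\mathbb E|\bar A_n|/2\ge c\sigma_n$. By the Paley–Zygmund inequality, $\mathbb P(\bar A_n\ge c\sigma_n)\ge c$. With (16) and Step 1, the event in part b has positive probability.

For each $s$, we have $\mathbb EI^w(0,s,\infty)\le c_ws$. Thus $A^w(0,t)-A^w(s,t)$ is almost surely bounded in $t$, and the event is determined by the increments after $s$, up to a null set. Kolmogorov's zero-one law completes the proof. ∎

### D.4 Uniqueness of the maximizer

**Lemma 5.** For $p\in\{1,2\}$, the process $Z_p$ almost surely has at most one maximizer.

*Proof.* Take disjoint closed intervals $J_1,J_2\subset(0,1)$ with rational endpoints and with $J_1$ to the left of $J_2$. Take a rational $u\in(\max J_2,1)$. Let $E$ be the set of paths with $\max_{J_1}Z_p=\max_{J_2}Z_p$.

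Suppose that standard Brownian motions $B^{(\delta)}$ converge uniformly to $B$ on $[0,1]$ as $\delta\to0$. Approximating $\mathbf 1_E$ in mean by bounded continuous functionals shows that
$$\mathbf 1_E(B^{(\delta)})\to\mathbf 1_E(B)\quad\text{in probability}.\tag{17}$$
So a tie must survive every small perturbation that preserves Wiener measure.

*Case $p=1$.* Extend $B$ to $[0,\infty)$ and fix a rational $x$. Let $S$ be the first visit to $x$ after time $u$, and let $S+d$ be the first visit after $S+\delta$. Then $d\to0$ almost surely. Delete the piece $[S,S+d]$ to obtain $B^{(\delta)}$, which is a Brownian motion by the strong Markov property.

On $\{S<1\}$ and for $t\le u$, the deletion leaves $L_{0,t}$ unchanged and adds $\ell=L_{1,1+d}-L_{S,S+d}$ to $L_{t,1}$. Here $\|\ell\|_{L_2}^2\le2d\|\ell\|_{L_\infty}=o(d)$. Put $\mu_t=L_{t,1}/(1-t)$. Up to a term free of $t$, the process $Z_1(t)$ changes by
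$$d\,f(t)+o(d),\qquad f(t)=\mu_t(B_1)-\mu_t(x),$$
uniformly in $t\le u$. Its maximum over $J_i$ therefore changes by $d\,f_i+o(d)$, where $f_i$ is the maximum of $f$ over the maximizers of $Z_1$ in $J_i$. By (17), $f_1=f_2$ almost surely on $E\cap\{S<1\}$.

Now suppose that $t_1<t_2$ are global maximizers. Shrinking $J_i$ to $t_i$ gives $f(t_1)=f(t_2)$ for every rational $x$ visited during $(t_2,1)$. By continuity, $\mu_{t_1}-\mu_{t_2}$ is constant on the interval $B([t_2,1])$.

This constant is nonnegative, because $\mu_{t_2}$ vanishes at the endpoints of the interval. It is nonpositive, because $\mu_{t_2}$ has all its mass there. Both functions are probability densities, so $\mu_{t_1}=\mu_{t_2}=:\mu$ everywhere.

Time reversal gives $L_{0,t_1}/t_1=L_{0,t_2}/t_2=:\mu'$. Since $L_{0,1}=t_i\mu'+(1-t_i)\mu$ for both $i$, we get $\mu=\mu'$. Then $\max Z_1=0$, a contradiction.

*Case $p=2$.* For $i,j\in\{0,1\}$, construct $B^{ij}$ from $B$ as follows. If $i=1$, reverse the order of the increments on $[1-2\delta,1-\delta]$. If $j=1$, change the sign of the increments on $[1-\delta,1]$. All four paths are Brownian motions, and they agree at time $1-\delta$.

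Almost surely $B_1\notin B([0,u])$. So, with probability tending to one, none of the four paths meets $B([0,u])$ after time $1-2\delta$. By (14), on this event and for $t\le u$,
$$Z_2^{ij}(t)=Z_2(t)+\frac{y_{ij}}{1-t}+\text{constant},\qquad y_{ij}=\gamma^{ij}(u,1)-\gamma(u,1).$$
A nonzero $y_{ij}$ breaks a tie between $J_1$ and $J_2$. Put $\Xi_\delta=\sum_{i,j}(-1)^{i+j}y_{ij}$. By (17), $\mathbb P(B\in E,\ \Xi_\delta\ne0)\to0$.

Only intersections between the two modified pieces survive in the alternating sum:
$$\Xi_\delta=\sum_{i,j}(-1)^{i+j}I^{ij}(1-2\delta,1-\delta,1).$$
Thus $\Xi_\delta$ depends only on the increments in $[1-2\delta,1]$, and it is asymptotically independent of $\{B\in E\}$. The law of $\Xi=\Xi_\delta/\delta$ does not depend on $\delta$. Hence $\mathbb P(B\in E)\,\mathbb P(\Xi\ne0)=0$.

It remains to show that $\mathbb P(\Xi\ne0)>0$. Let $b$ and $b'$ be the two pieces, seen backwards and forwards from time $1-\delta$ and rescaled to unit duration. They are independent Brownian motions. The two modifications are $b_s\mapsto b_1-b_{1-s}$ and $b'\mapsto-b'$. If $N$ is the first coordinate of $b_1'$, then
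$$\mathbb E(N\Xi\mid b)=2\int_0^1\{\psi(b_s)-\psi(b_1-b_s)\}\,ds,\qquad\psi(x)=x_1\int_0^1\varphi_{\sqrt s}(x)\,ds.$$
The function $\psi$ is bounded and continuous, with $\psi(0)=0$. So the right side is a continuous functional of $b$. It is positive for a path that moves quickly to $(1,0)$ and stays there. Wiener measure has full support, so $\mathbb P(\Xi\ne0)>0$.

Therefore $\mathbb P(B\in E)=0$. A union over $J_1$ and $J_2$ completes the proof. ∎
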